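# A reciprocity law generically identifies sparse linear causal networks under assortative mating without family data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-trait assortative mating biases Mendelian randomization by tying genotyped variants to ungenotyped ones. The usual remedy is to collect families. Here, we show when unrelated individuals suffice. We work in the many-variant limit of an additive model with unlinked variants, Gaussian non-inherited environments, random sampling, and a linear trait network. The model allows feedback, hidden confounding, pleiotropy, missing heritability, and an unknown finite history of mating and selection on the traits. When all traits involved in this history are measured, the network obeys a *reciprocity law*, a linear system built from association statistics and long-range linkage disequilibrium. Suppose that each of the $p$ traits has a valid instrument and at most $(p-7)/4$ parents and children. We prove that, for almost every imprint of the history, this law determines the unconfounded variant effects up to one common factor. Neither the graph nor the instruments need be known, and if the instruments are known the whole network follows. The degree bound is asymptotically optimal within a factor of two. Two further results allow unmeasured mating traits, under generic low-rank and sparsity conditions or under a skewness condition. Our results concern identification rather than finite-sample accuracy.

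---

Genetic variants are useful anchors for causal discovery because they are fixed before any trait develops. Mendelian randomization (MR) uses them to estimate the effect of one trait on another. With an instrument for every trait, inverting the matrix of total effects yields a network that may contain cycles [1].

Much of the methodological literature addresses horizontal pleiotropy. MR-Egger and CAUSE model it explicitly [2,3], and recent work identifies bidirectional effects without selecting instruments [4]. Amar et al. proposed cGAUGE, which examines many traits jointly in order to filter instruments and detect causal links in a population biobank [5]. Their work suggests that a large phenome can resolve ambiguities that a single trait pair cannot. However, their graphical analysis starts from independent variants.

Independence fails when mates resemble each other or when selection acts on the traits [6–8]. Cross-trait assortative mating is widespread in humans [9], and it confounds genome-wide association studies (GWAS) [10]. Hartwig et al. showed by simulation that it biases MR, including methods that are robust to pleiotropy [11]. The resulting correlation between distant variants can be detected in unrelated individuals [12]. The bias, however, also depends on the variants that were not genotyped. Established corrections therefore use parents or siblings [11,13].

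In this work, we ask whether a large phenome can take the place of families. In the model described above, we first reduce an arbitrary history to one symmetric matrix, its *imprint*. We then show that knowing valid instruments does not remove the resulting ambiguity. Our main result (Theorem 3) is that sparsity does remove it, for almost every imprint, when each trait has an instrument and the mating traits are measured. This holds even when the confounding has full rank, where corrections based on a few hidden factors [14,15] do not apply. All proofs are in Supplementary Note 1.

## Results

**A population with an unknown mating history.** We consider $q$ traits. The first $p$ are measured, and the rest are unmeasured heritable traits that affect mating or selection. A bar denotes the first $p$ coordinates.

There are $m$ unlinked biallelic variants. The genotype $G_j$ has mean $\mu_j$ and variance $v_j>0$ among the founders. The traits of an individual are

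$$X=a_m+e,\qquad a_m=m^{-1/2}\sum_{j\le m}\beta_j(G_j-\mu_j),\qquad e\sim N(0,\Omega).$$

The *effects* $\beta_1,\beta_2,\ldots\in\mathbb R^q$ form a bounded sequence, and $\Omega$ is any positive definite matrix. Environments are drawn independently at birth. Only some variants are measured. We assume that

$$D=\lim_{m\to\infty} m^{-1}\sum_{j\le m}v_j\beta_j\beta_j^\top$$

exists, and that the part $D_O$ contributed by the measured variants exists and is positive definite.

The *network* is a $p\times p$ matrix $B$ with zero diagonal and $I-B$ invertible. Trait $l$ is a parent of trait $i$ if $B_{il}\ne0$, and cycles are allowed. The direct effects of variant $j$ are $\gamma_j=(I-B)\bar\beta_j$. A measured variant is an *anchor* (a valid instrument) for trait $i$ if $\gamma_j$ is nonzero exactly in coordinate $i$. A population is *anchored* if every measured trait has an anchor. All other variants may be pleiotropic.

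For finitely many generations, mate choice, survival and fertility may depend on the traits in any way, subject to the convergence and moment conditions in Methods. We then sample the offspring generation at random. Put $\tilde G_j=\sqrt m\,(G_j-\mu_j)/v_j$ and

$$b_j=\lim_{m\to\infty}\operatorname{Cov}(X,\tilde G_j),\qquad \ell_{jk}=\lim_{m\to\infty}\operatorname{Cov}(\tilde G_j,\tilde G_k)\quad(j\ne k).$$

These are the rescaled GWAS coefficients and linkage disequilibrium (LD). Unrelated individuals reveal $\bar b_j$ and $\ell_{jk}$ for measured variants.

A *rival* is any population in the model with the same values of these observable statistics. Its network, effects, history and unmeasured traits may all differ from the true ones. We mark its quantities with a prime.

**Every history acts through one matrix.**

**Theorem 1.** *There is a random vector $a$, independent of $e$ and with positive definite covariance $V=\lim\operatorname{Cov}(a_m)$, with the following property. Every joint cumulant of distinct $\tilde G_j$ and any traits converges to the cumulant obtained by substituting $\beta_j^\top D^{-1}a$ for $\tilde G_j$ and $a+e$ for $X$. The only exception is the covariance of two variants, from which $\beta_j^\top D^{-1}\beta_k$ is subtracted. In particular, with $M=V^{-1}-V^{-1}DV^{-1}$,*

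$$b_j=VD^{-1}\beta_j,\qquad \ell_{jk}=b_j^\top Mb_k,\qquad \beta_j=(I-VM)b_j. \tag{1}$$

*If the history depends on the traits only through $r$ linearly independent indices $F^\top X$, then $H=D^{-1}-V^{-1}$ vanishes on $\ker F^\top$, and so has rank at most $r$.*

We call $H$ the *imprint*. Gaussian special cases of (1) are classical [6–8], and non-Gaussian selection has been studied in the infinitesimal model [16,17]. Theorem 1 provides the variant-level form that we need for arbitrary histories. It implies

$$b_j-\beta_j=VH\beta_j,\qquad Mb_j=H\beta_j,\qquad \ell_{jk}=(b_j-\beta_j)^\top D^{-1}\beta_k. \tag{2}$$

Thus a variant with no effect on any mating index is unconfounded. Moreover, all variants are distorted by the same matrix, so the anchors of a trait keep parallel association vectors. If one of them is spuriously associated with an outcome, then all are, with the same ratio. Heterogeneity tests and the $\pi_1$ score of cGAUGE therefore give no warning.

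**The reciprocity law.** For a list $A$ of $p$ measured variants, let $\beta_A$ and $b_A$ be the matrices with columns $\beta_j$ and $b_j$, $j\in A$. If $A$ lists one anchor per trait, in order, then $R=\bar\beta_A^{-1}$ is $I-B$ with rescaled rows. We call $R$ the *structural matrix* of the list. Dividing each row by its diagonal entry recovers $I-B$.

**Theorem 2.** *Suppose that all traits of the true population are measured ($q=p$).*

*(a) The observable statistics determine $M$. Every rival satisfies $\bar\beta'_j=(I+\Delta H)\beta_j$ for all measured $j$, with one symmetric matrix $\Delta$. If the rival has an anchor list $A$ with structural matrix $R$, then*

$$Mb_AR\ \text{ is symmetric},\qquad b_ARx=x\ \text{ for all }x\in\ker M. \tag{3}$$

*(b) Suppose also that the history is Gaussian (see Methods) and that $D-D_O$ is positive definite. Then every sufficiently small symmetric $\Delta$ arises from a rival with a Gaussian history. Each measured variant has the same direct targets in both populations, and all limiting cumulants of Theorem 1 among measured variables agree.*

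We call (3) the *reciprocity law*. It is linear in $R$ and involves neither the history nor the missing heritability. Under random mating $M=0$, and it reduces to the usual inversion $R=b_A^{-1}$.

For example, if an anchored network has no edges, then $R$ is diagonal. The observable matrix $S=Mb_A$ must then satisfy $S_{12}S_{23}S_{31}=S_{21}S_{32}S_{13}$ for any three traits. Within the model, no mating history on the measured traits can explain a violation.

Part (b) shows why valid instruments are not enough. The total effect of trait $i$ on trait $l$ is $\beta_{j,l}/\beta_{j,i}$, where $j$ is an anchor of $i$ with $\beta_{j,i}\ne0$. If $Mb_j=0$, the ordinary MR ratio is correct by (2). Otherwise $\Delta H\beta_j$ sweeps out a neighborhood of zero, so in the setting of (b) none of these total effects is identified.

**Identification of sparse networks.** The following is our main result.

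**Theorem 3.** *Fix the true effects $(\beta_j)$ and integers $r,\delta\ge0$. For almost every imprint $H$ of rank $r$, the following hold.*

*(a) Suppose that $q=p$ and $p\ge4\delta+7$. Every anchored rival in which each trait has at most $\delta$ parents and at most $\delta$ children satisfies*

$$\bar\beta'_j=\lambda\beta_j\quad\text{for all measured }j,$$

*with one constant $\lambda\ne0$. If $r<p$, then $\lambda=1$. More explicitly, for every list $A$ with $b_A$ invertible, each solution of (3) with at most $\delta+1$ nonzero entries per row and per column is a multiple of $\beta_A^{-1}$.*

*(b) Allow any number of unmeasured traits, and suppose that $p\ge r+\delta+2$. Every anchored rival in which each trait has at most $\delta$ parents satisfies $\bar\beta'_j=\bar\beta_j$ for all measured $j$.*

The true population is its own rival. If it is anchored and meets the degree bound, its effects are therefore identified within this class, up to a factor that cancels in every MR ratio. For 96 traits, the size of the panel in ref. [5], part (a) permits 22 parents and 22 children per trait, at any rank $r$.

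**Corollary.** *In either case of Theorem 3, suppose that the true population is also anchored. Then $B'=B$ if the two populations share an anchor list. The same holds with unknown anchors if both populations satisfy the following conditions:*

1. *Every measured trait has at least two anchors.*
2. *No two measured variants with several direct targets have parallel $\gamma_j$.*
3. *The product of the coefficients around each directed cycle has absolute value below one.*

Neither the degree bound nor the exceptional set can be dropped from part (a).

**Proposition.** *Consider an anchored population as in Theorem 2(b).*

*(a) If $H$ is nonsingular and the network has more than $(p-1)(p-2)/2$ edges, then some rival with the same graph and anchors has effects that are not a common multiple of the true ones.*

*(b) If $H_{11}$ is the only nonzero entry of $H$, then for each $l\neq1$ there is a rival with the same anchors whose network differs only in $B_{l1}$.*

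For $p\ge3$, a graph with all in- and out-degrees equal to $\lceil p/2\rceil-1$ meets the edge count in (a). The degree bound of Theorem 3(a) is thus asymptotically within a factor of two of the best possible.

**Skewed histories need no sparsity.** For distinct measured variants, let $\kappa_{kk'l}$ be the limiting third cumulant of $\tilde G_k,\tilde G_{k'},\tilde G_l$. Let $\bar\tau_{kk'}\in\mathbb R^p$ be that of $\tilde G_k,\tilde G_{k'},\bar X$.

**Theorem 4.** *Allow any network and any number of unmeasured traits. Let $j$ be measured. Suppose that finitely many coefficients $c_{kk'}$ satisfy $\ell_{jl}=\sum c_{kk'}\kappa_{kk'l}$ for all but finitely many measured $l$. Then*

$$\bar\beta_j=\bar b_j-\sum c_{kk'}\bar\tau_{kk'}.$$

*Such coefficients exist for every measured $j$ if the history depends only on indices $F^\top X$ and $y=F^\top a$ is fully skewed. This means that no $u\neq0$ satisfies $\operatorname{cum}(u^\top y,y_i,y_{i'})=0$ for all $i,i'$.*

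The hypothesis of the formula involves only observable quantities, and no anchors are needed. It holds, for example, after one generation of mating within two groups, defined by a threshold on one trait away from its mean.

## Discussion

Assortative mating can imitate a causal effect between two traits, but it cannot imitate an arbitrary network. When the mating traits are measured, LD reveals $M$, and the only remaining unknown in (1) is the symmetric matrix $V$. This symmetry leaves at least $p(p-1)/2$ constraints. Theorem 3 shows that, for almost every imprint, they exclude all sparse anchored explanations that distort the effect ratios.

Several ingredients have precedents. Theorem 3(b) adapts the separation of sparse effects from low-rank confounding [14,15]. Theorem 4 adapts the cumulant method for errors in variables [18,19]. The last step of the Corollary is the cycle-product argument of ref. [20]. Recovering a sparse matrix from a related linear equation has been studied for Lyapunov models [21]. To our knowledge, the reciprocity law and identification under a full-rank imprint are new.

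Our model excludes physical linkage, non-additive genetic effects, parental effects on the offspring's environment, ancestry stratification, and selective participation. We do not provide an efficient search over unknown graphs, although each candidate graph and anchor list requires solving only one linear system. We also give no sample-size guarantees. LD between two variants is of order $1/m$, so practical estimators will need to aggregate variants into scores.

## Methods

**Histories.** Consider the sampled individual and all ancestors up to $t\ge1$ generations back. The population is infinite, so these ancestors are distinct. Under the reference law $P_0$, founders are independent and in Hardy–Weinberg and linkage equilibrium, and transmission is Mendelian.

A *history* reweights $P_0$ by a nonnegative function $W_m$ of the ancestors' traits. We require that $E_0W_m=1$, that $W_m\to W$ Lebesgue-almost everywhere, and that $\sup_mE_0W_m^{1+\varepsilon}<\infty$ for some $\varepsilon>0$. For example, suppose that couples with traits $(x,x')$ contribute offspring in generation $s$ at relative rate $w_s(x,x')$. Then $W_m$ is the normalized product of these rates over the ancestral couples.

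**Gaussian histories.** A history is *Gaussian* if it has this product form in the limit and acts as follows. Mates in generation $s$ have jointly Gaussian traits, with that generation's marginal $N(0,\Sigma_s)$ and a symmetric cross-covariance $\Gamma_s$ such that $\Sigma_s\pm\Gamma_s$ are positive definite.

In the limit, a child's genetic value is the parental average plus independent $N(0,D/2)$ noise. Hence $V_0=D$, $\Sigma_s=V_s+\Omega$, $V=V_t$, and

$$V_{s+1}=\tfrac12D+\tfrac12V_s+\tfrac12V_s\Sigma_s^{-1}\Gamma_s\Sigma_s^{-1}V_s. \tag{4}$$

Every such specification is admissible. Its $W$ is a ratio of nondegenerate Gaussian densities, so it has a finite moment of some order $1+\varepsilon$. The trait densities under $P_0$ converge pointwise (Section 1 of the Note), hence in $L^1$. We can therefore take $W_m$ to be $W$, truncated at a sufficiently slowly growing level and normalized.

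**Almost every imprint.** A symmetric matrix of rank $r$ can be written as $UJU^\top$, with $U\in\mathbb R^{q\times r}$ and $J$ a diagonal matrix of signs. "Almost every" refers to Lebesgue measure on $U$, for each $J$.

Attainable imprints have positive measure at every rank. Indeed, after one Gaussian generation, (4) and $H=D^{-1}(V-D)V^{-1}$ show that $\Gamma_0\mapsto H$ is a rank-preserving diffeomorphism onto a neighborhood of zero.

## References

1. Lin, Z., Xue, H. & Pan, W. Combining Mendelian randomization and network deconvolution for inference of causal networks with GWAS summary data. *PLoS Genet.* **19**, e1010762 (2023).
2. Bowden, J., Davey Smith, G. & Burgess, S. Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *Int. J. Epidemiol.* **44**, 512–525 (2015).
3. Morrison, J. et al. Mendelian randomization accounting for correlated and uncorrelated pleiotropic effects using genome-wide summary statistics. *Nat. Genet.* **52**, 740–747 (2020).
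4. Mo, L. & Zhao, Q. Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291 (2026).
5. Amar, D., Sinnott-Armstrong, N., Ashley, E. A. & Rivas, M. A. Graphical analysis for phenome-wide causal discovery in genotyped population-scale biobanks. *Nat. Commun.* **12**, 350 (2021).
6. Fisher, R. A. The correlation between relatives on the supposition of Mendelian inheritance. *Trans. R. Soc. Edinb.* **52**, 399–433 (1918).
7. Crow, J. F. & Felsenstein, J. The effect of assortative mating on the genetic composition of a population. *Eugen. Q.* **15**, 85–97 (1968).
8. Bulmer, M. G. The effect of selection on genetic variability. *Am. Nat.* **105**, 201–211 (1971).
9. Border, R. et al. Cross-trait assortative mating is widespread and inflates genetic correlation estimates. *Science* **378**, 754–761 (2022).
10. Veller, C. & Coop, G. M. Interpreting population- and family-based genome-wide association studies in the presence of confounding. *PLoS Biol.* **22**, e3002511 (2024).
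11. Hartwig, F. P., Davies, N. M. & Davey Smith, G. Bias in Mendelian randomization due to assortative mating. *Genet. Epidemiol.* **42**, 608–620 (2018).
12. Yengo, L. et al. Imprint of assortative mating on the human genome. *Nat. Hum. Behav.* **2**, 948–954 (2018).
13. Brumpton, B. et al. Avoiding dynastic, assortative mating, and population stratification biases in Mendelian randomization through within-family analyses. *Nat. Commun.* **11**, 3519 (2020).
14. Wang, J., Zhao, Q., Hastie, T. & Owen, A. B. Confounder adjustment in multiple hypothesis testing. *Ann. Stat.* **45**, 1863–1894 (2017).
15. Miao, W., Hu, W., Ogburn, E. L. & Zhou, X.-H. Identifying effects of multiple treatments in the presence of unmeasured confounding. *J. Am. Stat. Assoc.* **118**, 1953–1967 (2023).
16. Turelli, M. & Barton, N. H. Genetic and statistical analyses of strong selection on polygenic traits: what, me normal? *Genetics* **138**, 913–941 (1994).
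17. Barton, N. H., Etheridge, A. M. & Véber, A. The infinitesimal model: definition, derivation, and implications. *Theor. Popul. Biol.* **118**, 50–73 (2017).
18. Geary, R. C. Inherent relations between random variables. *Proc. R. Ir. Acad. A* **47**, 63–76 (1942).
19. Reiersøl, O. Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18**, 375–389 (1950).
20. Rothenhäusler, D., Heinze, C., Peters, J. & Meinshausen, N. backShift: learning causal cyclic graphs from unknown shift interventions. *Adv. Neural Inf. Process. Syst.* **28** (2015).
21. Dettling, P., Homs, R., Améndola, C., Drton, M. & Hansen, N. R. Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* **44**, 1799–1821 (2023).
22. Taussky, O. & Zassenhaus, H. On the similarity transformation between a matrix and its transpose. *Pac. J. Math.* **9**, 893–896 (1959).

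## Supplementary Note 1: Proofs

Since $D_O$ is positive definite, the effects of the measured variants span $\mathbb R^q$ even after any finite set is removed. We call this *spanning*. By (1), the vectors $b_j$ have the same property.

### 1. Proof of Theorem 1

Work first under $P_0$. Let $\xi_j$ collect $G_j-\mu_j$ over all pedigree members, with entry $\xi_j^0$ for the sampled individual. These vectors are independent, bounded and centered. Their covariance is $v_jK$, where the additive relationship matrix $K$ does not depend on $j$. Let $c$ be the column of $K$ for the sampled individual. Then $c_0=1$ and $E_0[\xi_j^0\xi_j]=v_jc$.

The stacked genetic values are $\mathbf a_m=\sum_{j\le m}h_j$, where $h_j=m^{-1/2}\xi_j\otimes\beta_j$. By the central limit theorem, they converge in law to $\mathbf a\sim N(0,K\otimes D)$, even if finitely many terms are omitted. Let $g$ be the Gaussian density of the stacked environments $\mathbf e$, and write $g_{\mathbf x}(\cdot)=g(\mathbf x-\cdot)$.

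Fix $s\ge0$ distinct variants, labeled $1,\ldots,s$ for convenience, and a polynomial $\psi$. Then

$$E[\tilde G_1\cdots\tilde G_s\psi(X)]=\int W_m(\mathbf x)\psi(x_0)\rho_m(\mathbf x)\,d\mathbf x, \tag{5}$$

where $\rho_m(\mathbf x)=E_0[\tilde G_1\cdots\tilde G_s\,g_{\mathbf x}(\mathbf a_m)]$.

*Pointwise limit.* Put $\mathbf a_m^-=\mathbf a_m-\sum_{j\le s}h_j$. In $\rho_m$ we may replace $g_{\mathbf x}(\mathbf a_m)$ by its mixed difference in the increments $h_1,\ldots,h_s$. Every added term omits some $h_j$, so it is independent of the centered factor $\tilde G_j$ and contributes zero. Writing the mixed difference as an integral gives

$$\rho_m(\mathbf x)=E_0\Big[\prod_{j\le s}\frac{\xi_j^0}{v_j}\int_{[0,1]^s}\nabla^sg_{\mathbf x}\Big(\mathbf a_m^-+\sum_{j\le s} u_jh_j\Big)[\xi_1\otimes\beta_1,\ldots,\xi_s\otimes\beta_s]\,du\Big]. \tag{6}$$

The derivative is bounded and uniformly continuous, and $\mathbf a_m^-,\xi_1,\ldots,\xi_s$ are independent. Therefore

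$$\rho_m(\mathbf x)\to\rho(\mathbf x)=E\,\nabla^sg_{\mathbf x}(\mathbf a)[c\otimes\beta_1,\ldots,c\otimes\beta_s].$$

*Passing to the limit in (5).* For bounded $h$ we have $|\nabla^sg(z+h)|\le C\exp(C|z|)g(z)$. By (6) and Hölder's inequality, there is $\alpha>0$ such that every Borel set $Q$ satisfies

$$\int_QW_m|\psi\rho_m|\le C\,E_0\big[1_Q(\mathbf a_m+\mathbf e)\,W_m|\psi(X)|\exp(C|\mathbf e|)\big]\le C'P_0(\mathbf a_m+\mathbf e\in Q)^\alpha .$$

Here we used that all moments of $X$ under $P_0$ are bounded uniformly in $m$. The vectors $\mathbf a_m+\mathbf e$ are tight and have uniformly bounded densities. Vitali's convergence theorem now shows that (5) converges to $\int W\psi\rho$.

*Evaluating the limit.* Let $E_\infty$ be the expectation under the Gaussian law of $(\mathbf a,\mathbf e)$ reweighted by $W$. Taking $s=0$ and $\psi=1$ shows that this is a probability law. Let $a,e$ be the components of the sampled individual. They are independent because $W$ involves only ancestors. The vector $a$ has a density, and all its exponential moments are finite by Hölder's inequality. In particular, $V=\operatorname{Cov}_\infty(a)$ is positive definite.

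Before reweighting, $\operatorname{Cov}(\mathbf a,\theta^\top D^{-1}a)=c\otimes\theta$. Shifting $\mathbf a$ by $c\otimes\theta$ therefore multiplies its law by $\exp(\theta^\top D^{-1}a-\frac12\theta^\top D^{-1}\theta)$. With $\theta=\sum_{j\le s}t_j\beta_j$, the limit of (5) equals

$$\partial_{t_1}\cdots\partial_{t_s}\Big|_{t_1=\cdots=t_s=0}E_\infty\big[\exp(\theta^\top D^{-1}a-\tfrac12\theta^\top D^{-1}\theta)\,\psi(a+e)\big].$$

A cumulant of distinct variants and any traits is a polynomial in moments of the form (5). Its limit is therefore the corresponding derivative at zero of

$$\log E_\infty\exp\big(\theta^\top D^{-1}a+\eta^\top(a+e)\big)-\tfrac12\theta^\top D^{-1}\theta .$$

This is the cumulant statement. It gives $\operatorname{Cov}(a_m)\to V$, $b_j=VD^{-1}\beta_j$, and $\ell_{jk}=\beta_j^\top(D^{-1}VD^{-1}-D^{-1})\beta_k$. Equations (1) and (2) follow by substitution.

*Indices.* Put $L=DF(F^\top DF)^{-1}$. Before reweighting, $a-LF^\top a$ is independent of all environments and of $F^\top a_u$ for every pedigree member $u$. Reweighting therefore preserves its law and its independence from $y=F^\top a$. Thus

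$$a=Ly+\text{an independent Gaussian vector},\qquad V-D=L\big(\operatorname{Cov}_\infty(y)-F^\top DF\big)L^\top. \tag{7}$$

Since $L^\top D^{-1}=(F^\top DF)^{-1}F^\top$, the matrix $VH=(V-D)D^{-1}$ vanishes on $\ker F^\top$. ∎

### 2. Proof of Theorem 2

(a) Choose two disjoint sets of measured variants whose vectors $b_j$ each form a basis. The values $\ell_{jk}=b_j^\top Mb_k$ between these sets determine $M$.

For a rival, let $\Pi$ project onto its measured traits, so that $\Pi b'_j=b_j$. For distinct measured $j,k$,

$$b_j'^\top M'b'_k=\ell_{jk}=b_j'^\top\Pi^\top M\Pi\, b'_k.$$

Spanning in the rival gives $M'=\Pi^\top M\Pi$. Put $\bar V'=\Pi V'\Pi^\top$ and $\Delta=V-\bar V'$. By (1) and (2),

$$\bar\beta'_j=(I-\bar V'M)b_j=\beta_j+\Delta Mb_j=(I+\Delta H)\beta_j.$$

If $R$ is a structural matrix of the rival, then $(I-\bar V'M)b_AR=I$. The matrix $I-\bar V'M$ is the identity on $\ker M$, and $M(I-\bar V'M)$ is symmetric. Both properties pass to its inverse $b_AR$, which proves (3).

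(b) Given a small symmetric $\Delta$, define

$$Z=I+\Delta H,\qquad V'=V-\Delta,\qquad D'=V'-V'MV',\qquad\Omega'=\Omega+\Delta .$$

At $\Delta=0$ we have $D'=D$. Keep the allele frequencies, and give the measured variants the effects $Z\beta_j$. The matrix $D'-ZD_OZ^\top$ is positive definite for small $\Delta$. Multiply the effects of the unmeasured variants by $(D'-ZD_OZ^\top)^{1/2}(D-D_O)^{-1/2}$, so that the contributions of all variants sum to $D'$.

Keep $\Gamma_0,\ldots,\Gamma_{t-2}$, and solve the last step of (4) for the symmetric $\Gamma'_{t-1}$ that produces $V'$. The solution is continuous in $\Delta$, so all positivity conditions persist.

By construction $M'=M$, and $(I-V'M)b_j=Z\beta_j$. Equation (1) then gives $b'_j=b_j$ and $\ell'_{jk}=\ell_{jk}$ for measured variants. Also $V'+\Omega'=V+\Omega$. All other limiting cumulants in Theorem 1 vanish in both populations.

Finally, let $\Lambda$ be the diagonal part of $(I-B)Z^{-1}$, and set $I-B'=\Lambda^{-1}(I-B)Z^{-1}$. Then $\gamma'_j=\Lambda^{-1}\gamma_j$ for measured $j$, so direct targets are preserved. ∎

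### 3. A dimension bound

Dimensions in this section and the next are those of complex constructible sets. We use two standard facts. A projection does not increase dimension, and the dimension of a set is at most that of its image plus the largest fiber dimension.

Let $\mathcal S_r$ be the set of complex symmetric $p\times p$ matrices of rank $r\ge1$, and put $\nu=p-r$. Then $\dim\mathcal S_r=(p^2+r-\nu^2)/2$. For a complex $p\times p$ matrix $Y$, define

$$\mathcal F(Y)=\{H\in\mathcal S_r:\ HY=Y^\top H,\ \ker H\subseteq\ker(Y-I)\}.$$

**Lemma.** *If $k=\min_{\lambda\in\mathbb C}\operatorname{rank}(Y-\lambda I)$, then $\dim\mathcal F(Y)\le\dim\mathcal S_r-pk/2$.*

*Proof.* Let $n_{\lambda,i}$ count the Jordan blocks of $Y$ with eigenvalue $\lambda$ and size at least $i$. Put $z(Y)=\sum_{\lambda,i}n_{\lambda,i}^2$. The counts sum to $p$ and none exceeds $p-k$, so $z(Y)\le p(p-k)$. It therefore suffices to prove

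$$\dim\mathcal F(Y)\le\tfrac12\big(z(Y)+r-\nu^2\big). \tag{8}$$

We use induction on $\nu$, with $r$ fixed.

The case $\nu=0$ is a classical count (compare ref. [22]). View $H$ as a bilinear form for which $Y$ is self-adjoint. Jordan blocks with different eigenvalues are orthogonal. Consider two blocks with eigenvalue $\lambda$, sizes $s,s'$, and cyclic vectors $x,x'$. The value

$$H\big((Y-\lambda I)^ix,\ (Y-\lambda I)^{i'}x'\big)$$

depends only on $i+i'$ and vanishes when $i+i'\ge\min(s,s')$. The pairing of these blocks thus has at most $\min(s,s')$ parameters. Summing over ordered pairs gives $z(Y)$, of which the diagonal pairs contribute $p$. By symmetry only unordered pairs are needed, which leaves at most $(z(Y)+p)/2$ parameters.

Now let $\nu\ge1$ and suppose that $\mathcal F(Y)$ is nonempty. The set of pairs $(H,\mathcal L)$, with $H\in\mathcal F(Y)$ and $\mathcal L$ a line in $\ker H$, has dimension $\dim\mathcal F(Y)+\nu-1$. Put

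$$E_i=\ker(Y-I)\cap\operatorname{im}(Y-I)^{i-1},\qquad\text{so that }\dim E_i=n_{1,i}.$$

Each such line lies in $E_i$ but not in $E_{i+1}$ for exactly one $i$. The lines of this type form a set of dimension at most $n_{1,i}-1$.

Let $Y_{\mathcal L}$ be the map induced on $\mathbb C^p/\mathcal L$. The rank of $(Y_{\mathcal L}-I)^s$ is one less than that of $(Y-I)^s$ for $0\le s<i$, and is equal to it for $s\ge i$. Hence $n_{1,i}$ drops by one and all other counts are unchanged. This gives $z(Y_{\mathcal L})=z(Y)-2n_{1,i}+1$.

The form $H$ is determined by the form it induces on the quotient. That form belongs to $\mathcal F(Y_{\mathcal L})$, with the same rank and a kernel of dimension $\nu-1$. By induction, the pairs of type $i$ have dimension at most

$$n_{1,i}-1+\tfrac12\big(z(Y)-2n_{1,i}+1+r-(\nu-1)^2\big)=\tfrac12\big(z(Y)+r-\nu^2\big)+\nu-1 .$$

This bound does not depend on $i$, and (8) follows. ∎

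### 4. Proof of Theorem 3

There are countably many lists $A$ and finitely many supports for $R$. It suffices to exclude a null set of imprints for each choice.

(a) Fix a list with $b_A$, equivalently $\beta_A$, invertible. Fix a support with at most $\delta+1$ positions in each row and column. Let $R$ vanish outside this support and solve (3), and put $Y=\beta_AR$.

By (2), $HY=Mb_AR$ is symmetric. Since $VH=VD^{-1}-I$ and $VM=I-DV^{-1}$, both $\ker H$ and $\ker M$ equal the fixed space of $DV^{-1}$. For $x$ in this space, $Yx=DV^{-1}b_ARx=x$. If $r=0$, this gives $Y=I$. Otherwise it shows that $H\in\mathcal F(Y)$.

For $k\ge1$, let $\mathcal R_k$ be the set of complex matrices $R$ on the given support for which $\min_\lambda\operatorname{rank}(\beta_AR-\lambda I)=k$. For each such $R$, some matrix $R-\lambda\beta_A^{-1}$ has rank $k$. A matrix of rank $k$ is a rational function of the $k$ rows and $k$ columns through any nonsingular $k\times k$ submatrix. Given $\lambda$, these rows and columns contain at most $2k(\delta+1)$ free entries. There are finitely many choices of submatrix, so

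$$\dim\mathcal R_k\le1+2k(\delta+1)\le k(2\delta+3)<pk/2 .$$

By the Lemma, the set $\{(R,H):R\in\mathcal R_k,\ H\in\mathcal F(\beta_AR)\}$ has dimension less than $\dim\mathcal S_r$. So does its projection onto $H$. Some polynomial therefore vanishes on this projection but not on all of $\mathcal S_r$. Every member of $\mathcal S_r$ has the form $UJU^\top$ with complex $U$. The polynomial thus pulls back to a nonzero polynomial in $U$, whose real zeros form a null set.

Outside these null sets, only $k=0$ is possible. Then $Y$ is scalar, and $R$ is a multiple of $\beta_A^{-1}$.

Now take a rival as in the statement, with anchor list $A$ and structural matrix $R$. By Theorem 2(a), $R$ solves (3), and $\bar\beta'_j=Z\beta_j$ for one matrix $Z$ with $Z\beta_AR=I$. Thus $\beta_A$ is invertible and $Z=Y^{-1}$ is scalar. If $r<p$, then $Y$ fixes a nonzero vector, so $Z=I$.

(b) For a finite linear combination $w$ of measured variants, write $\beta_w=\sum w_j\beta_j$ and $b_w=\sum w_jb_j$. Call $w$ *neutral* if $\sum_jw_j\ell_{jl}=0$ for all measured $l$ outside its support. By (2) and spanning, this is equivalent to $b_w=\beta_w$, and hence to $H\beta_w=0$. Neutrality is observable, so every rival satisfies

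$$\bar\beta'_w=\bar b_w=\bar\beta_w\quad\text{whenever }H\beta_w=0. \tag{9}$$

Let the rival have anchor list $A$ and structural matrix $R$, and write $H=UJU^\top$. By (9), $R\bar\beta_Aw=w$ for every $w\in\ker(U^\top\beta_A)$. In particular, the $q\times p$ matrix $\beta_A$ is injective. Moreover, each row of $R\bar\beta_A-I$ lies in the row space of $U^\top\beta_A$.

Row $i$ also lies in the span of the $i$th coordinate vector and at most $\delta+1$ rows of $\bar\beta_A$. This span has dimension at most $\delta+2$ and depends only on the list and the support. Since $\beta_A$ is injective, $U\mapsto U^\top\beta_A$ is a linear surjection onto the $r\times p$ matrices. As $r+\delta+2\le p$, for almost every $U$ the matrix $U^\top\beta_A$ has rank $r$ and its row space meets each of these spans only at zero. Hence $R\bar\beta_A=I$, that is, $\bar\beta'_A=\bar\beta_A$.

For any measured $j$, choose $w$ with $U^\top(\beta_j-\beta_Aw)=0$. Then (9) gives $\bar\beta'_j-\bar\beta'_Aw=\bar\beta_j-\bar\beta_Aw$. Therefore $\bar\beta'_j=\bar\beta_j$. ∎

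### 5. Proofs of the Corollary and the Proposition

*Corollary.* A shared anchor list has proportional structural matrices in the two populations, so $B'=B$.

For unknown anchors, group the measured variants with $\bar\beta_j\ne0$ into classes of parallel effects. By conditions 1 and 2, the classes with at least two members are exactly the $p$ sets of anchors. By Theorem 3, these classes and their directions are the same in both populations. Thus $(I-B)^{-1}$ and $(I-B')^{-1}$ have the same columns up to scale and order.

For some permutation $\sigma$, row $\sigma(i)$ of $I-B'$ is therefore a nonzero multiple of row $i$ of $I-B$. If $\sigma(i)\neq i$, comparing entries $i$ and $\sigma(i)$ gives $B'_{\sigma(i),i}B_{i,\sigma(i)}=1$. Multiplying around a nontrivial cycle of $\sigma$ contradicts condition 3. Hence $\sigma$ is the identity and $B'=B$. ∎

*Proposition.* Let $A$ be an anchor list with structural matrix $R$. The rival constructed in Section 2 has structural matrix $RZ^{-1}$, where $Z=I+\Delta H$.

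(a) Here $M$ is nonsingular, so (3) consists of $p(p-1)/2$ homogeneous equations. The diagonal and the edges supply at least $p(p-1)/2+2$ unknowns. There is thus a solution $R'$ with the same support as $R$, arbitrarily close to $R$ and not proportional to it.

Put $Z=(\beta_AR')^{-1}$. Since $HZ^{-1}=Mb_AR'$ is symmetric, so are $HZ$ and $\Delta=(Z-I)H^{-1}$. Theorem 2(b) provides a rival with structural matrix $R'$. Its effects are $Z\beta_j$ with $Z$ non-scalar, and spanning completes the proof.

(b) Let $\mathbf 1_i$ be the $i$th coordinate vector. As $\Delta$ varies near zero, $Z^{-1}$ takes every value $I+u\mathbf 1_1^\top$ with $u$ small. Choose $u\ne0$ so that $Ru$ is a multiple of $\mathbf 1_l$. Then $RZ^{-1}$ differs from $R$ only in entry $(l,1)$. ∎

### 6. Proof of Theorem 4

Define

$$\tau_{kk'}=\operatorname{cum}\big(a,\ \beta_k^\top D^{-1}a,\ \beta_{k'}^\top D^{-1}a\big)\in\mathbb R^q.$$

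By Theorem 1, its first $p$ coordinates are $\bar\tau_{kk'}$, and $\kappa_{kk'l}=\tau_{kk'}^\top D^{-1}\beta_l$. By (2), the hypothesis states that

$$\Big(b_j-\beta_j-\sum c_{kk'}\tau_{kk'}\Big)^\top D^{-1}\beta_l=0$$

for all but finitely many measured $l$. Spanning shows that the vector in parentheses is zero, which proves the formula.

For existence, (7) places $b_j-\beta_j=(V-D)D^{-1}\beta_j$ in the column space of $L$. It also gives

$$\tau_{kk'}=L\operatorname{cum}(y,\ u_k^\top y,\ u_{k'}^\top y),\qquad u_k=L^\top D^{-1}\beta_k.$$

Let $k$ and $k'$ range over two disjoint finite sets of measured variants whose vectors $u_k$ each span $\mathbb R^r$. Full skewness implies that these cumulant vectors span $\mathbb R^r$. The $\tau_{kk'}$ therefore span the column space of $L$, and the required coefficients exist. ∎

Finally, consider the two-group example. Let $x_*\neq0$ be the standardized threshold, $\pi$ the probability of exceeding it, and $\phi$ the standard normal density. Among the founders, let $\sigma^2$ be the genetic variance of the mating trait and $h^2>0$ its heritability. A parent's genetic value $y_1$ satisfies

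$$E[y_1;\text{upper group}]=\sigma h\phi(x_*),\qquad E[y_1^2-\sigma^2;\text{upper group}]=\sigma^2h^2x_*\phi(x_*).$$

The parents are independent given their group. The third cumulant of the child's genetic value is therefore

$$\tfrac34E[y_1^2y_2]=\frac{3\sigma^3h^3x_*\phi(x_*)^2}{4\pi(1-\pi)}\ne0,$$

so $y$ is fully skewed.
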